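# PRODUCTION GAMES UNDER UNCERTAINTY: GROWTH OF THE CORE DEFICIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transferable-utility production games in which $n$ players choose indivisible plants before the state of nature is known. There are $\ell\ge2$ goods and arbitrarily many states. Production sets are uniformly bounded, possibly nonconvex, and Lipschitz in a common shock. Imbalances carry a sublinear penalty that is Lipschitz in $L^q$, $q<\infty$. For every compact metric space of shocks we determine the worst-case core deficit and duality gap up to a power of $\log n$. If that space is regular of dimension $k$, put $\beta=\max\{\frac23(k+\ell-1),\,k+\frac12(\ell-1)\}$. Both quantities then have order $1$, $\sqrt{\log n}$ or $n^{1/2-1/\beta}$ according as $\beta<2$, $\beta=2$ or $\beta>2$. These orders are exact up to constants unless $2k=\ell-1\ge2$, where a logarithmic factor remains. Shadow prices achieve the upper bounds.

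*Key words and phrases*: production games, core deficit, duality gap, uncertainty, Shapley–Folkman lemma.

## 1. Introduction

Let $I$ be a set of $n$ players, and let $C_S$ be the stand-alone cost of coalition $S\subseteq I$. Call a profile of charges $c\in\mathbb R^I$ *stable* if $\sum_{i\in S}c_i\le C_S$ for all $S$. Following Flåm [9], a stable profile lies in the *$D$-core* if it collects at least $C_I-D$. The *minimal deficit* is
$$d:=C_I-\max\Big\{\sum_{i\in I}c_i:\ c\text{ stable}\Big\}.$$

In production games, shadow prices generate stable profiles [8], [15]. Flåm [9] deduced that $d$ is at most the duality gap $\delta$. Using the Shapley–Folkman lemma, as in [1], [18], he also bounded $d$ by $\dim\mathbb E+2$ times the largest individual nonconvexity, where $\mathbb E$ is the commodity space. So a fixed subsidy stabilizes an industry of any size.

Under uncertainty [16], goods are indexed by states. Then $\dim\mathbb E$ is huge or infinite, and this conclusion is in doubt.

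EXAMPLE 1.1. There are two equally likely states. Each of three producers owes half a unit of a good in both. Each installs, at no cost, a plant that yields one unit in a state of his choice and nothing in the other. Imbalances of either sign cost 1 per unit. Any two producers can meet their obligations exactly, so stable charges sum to at most 0. But $C_I=1/2$, whence $d=1/2$. ■

A large industry may contain many such triples, each with its own pattern across states. *When do their deficits accumulate, and how fast?*

We answer this for games with $\ell\ge2$ goods, bounded production sets that are Lipschitz in a shock $\theta\in\Theta$, and a sublinear $L^q$-Lipschitz penalty with $q<\infty$. Obligations may depend on the state in any way. Let $\mathcal N(\rho)$ be the largest number of points of $\Theta$ with mutual distances exceeding $\rho$, and put
$$\Phi(n):=\sup\Big\{\varepsilon\sqrt{\rho\,\min\{n,\ \mathcal N(\rho)\,\varepsilon^{1-\ell}\}}\ :\ 0<\varepsilon\le1,\ \varepsilon^2\le\rho\le\varepsilon\Big\}.\tag{1}$$
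Theorem 5.1 shows that, for every compact $\Theta$ of diameter at most 1, the worst deficit and the worst gap both equal $\Phi(n)$ up to a power of $\log n$.

Theorem 5.2 treats regular spaces of dimension $k$. It gives the orders stated in the abstract, exactly unless $2k=\ell-1\ge2$. For all regular spaces it shows that **a subsidy independent of $n$ always suffices if and only if $\ell=2$ and $k<3/2$, or $\ell=3$ and $k<1$.**

For example, with one input and one output, a single weather factor is harmless, while two factors can force a deficit of order $n^{1/10}$. With four goods, uncertain obligations alone can force order $\sqrt{\log n}$. The lower bounds concern $d$ itself, so they apply to every method of sharing costs.

Earlier estimates are of two kinds. Some count scenarios: the gap bound of Takriti and Birge [19] depends on the number of branching points in the scenario tree. Others are dimension-free and rest on sampling [5], [11]; in our setting independent sampling gives $O(\sqrt n)$. Bonnans et al. [2] do better when the aggregate cost has a Lipschitz gradient, which excludes kinked penalties such as that in Example 1.1. When $\Theta$ is a point, our exponent corresponds to the one known for approximating zonoids by sums of segments [3], [14], [17]. We have not found formula (1), the two-regime exponent $\beta$, or the threshold for bounded deficits in that literature.

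Section 2 describes the games. Section 3 rounds mixed plans, and Section 4 builds games with large deficits. Section 5 combines the two into the main results.

Throughout, $\nu:=\ell-1$, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball of $\mathbb R^\ell$. A compact set $K\subset\mathbb R^\ell$ has profit (support) function $\pi_K(p):=\max_{z\in K}\langle p,z\rangle$. Constants implied by $\lesssim,\gtrsim,\asymp$ depend only on $\ell$ and $q$, and also on $\Theta$ when $\Theta$ is assumed regular.

## 2. Production games under uncertainty

Fix $\ell\ge2$, $1\le q<\infty$, and a nonempty compact metric space $\Theta$ of diameter at most 1. Call $\Theta$ *$k$-regular*, for real $k\ge0$, if it carries a probability measure $\mu$ that gives every closed ball of radius $\rho\in(0,1]$ a mass $\asymp\rho^k$. In that case $\mathcal N(\rho)\asymp\rho^{-k}$, and we set
$$\beta:=\max\{2(k+\nu)/3,\ k+\nu/2\}.$$
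The 0-regular spaces are the finite ones. The cube $[0,1]^m$ with metric $\|\theta-\theta'\|_\infty^\gamma$, $0<\gamma\le1$, is $(m/\gamma)$-regular, so Hölder dependence on shocks is covered.

DEFINITION. A *technology* $K$ assigns to each $\theta\in\Theta$ a nonempty compact set $K(\theta)\subseteq B$ of net outputs, and is 1-Lipschitz for the Hausdorff metric. Write $\pi_K(\theta,p):=\pi_{K(\theta)}(p)$.

A *game* has the following data.

- There is a probability space $\Omega$, with expectation $E$, and a measurable shock $\theta:\Omega\to\Theta$. The commodity space is $\mathbb E:=L^q(\Omega;\mathbb R^\ell)$.
- Player $i$ has an obligation $e_i\in\mathbb E$ and a nonempty set of *plants*. Plant $\alpha$ has a technology $A_\alpha$ and a real cost $f_i(\alpha)$, with $f_i$ bounded below.
- There is a sublinear penalty $h:\mathbb E\to\mathbb R$ with $h(z)\le\|z\|_q$. Thus $h$ is 1-Lipschitz.

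A *plan* $(\alpha,z)$ consists of a plant and an output $z\in\mathbb E$ with $z(\omega)\in A_\alpha(\theta(\omega))$ almost surely. The cost of coalition $S$ is the infimum over its members' plans
$$C_S:=\inf\Big\{\sum_{i\in S}f_i(\alpha_i)+h\Big(\sum_{i\in S}(e_i-z_i)\Big)\Big\}.$$
This is the format of [9], with the homogeneous penalty of Example 4.1 there.

EXAMPLE 2.1 (A power pool). The goods are electricity and fuel, and $\theta$ describes the weather. A plant may have minimum loads or discrete operating modes. The penalty is the expected cost of settling net positions at bounded bid and ask prices. Those prices, like the loads $e_i$, need not be functions of $\theta$. ■

Let $Y:=\{y\in\mathbb E^*:\langle y,\cdot\rangle\le h\}$. This set is convex and weak\* compact, and $h=\max_{y\in Y}\langle y,\cdot\rangle$. Define the shadow-price charges and the duality gap by
$$c_i(y):=\inf_{(\alpha,z)}\{f_i(\alpha)+\langle y,e_i-z\rangle\},\qquad \delta:=C_I-\max_{y\in Y}\sum_{i\in I}c_i(y).\tag{2}$$
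The maximum exists by upper semicontinuity. A *mixed plan* is a finite lottery over plans. Its mean cost and mean output are written $\bar f_i$ and $\bar z_i$.

PROPOSITION 2.1 (Shadow prices; cf. [9]). *Every maximizer $y$ in (2) yields a profile $c(y)$ in the $\delta$-core, so $d\le\delta$. Moreover,*
$$C_I-\delta=\inf_{\text{mixed plans}}\Big\{\sum_i\bar f_i+h\Big(\sum_i(e_i-\bar z_i)\Big)\Big\}.\tag{3}$$

*Proof.* Stability follows from $\langle y,\cdot\rangle\le h$. The function $\sum_i(\bar f_i+\langle y,e_i-\bar z_i\rangle)$ is affine in the lotteries, and is affine and continuous on the compact set $Y$. The minimax theorem gives (3). ■

Let $d_n$ and $\delta_n$ denote the suprema of $d$ and $\delta$ over all $n$-player games with the given $\ell,q,\Theta$.

## 3. Rounding mixed plans

By (3), the gap is the cost of replacing lotteries with definite plants. We shall choose the plants so that the aggregate profit function changes little, and then readjust operations state by state.

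Given $N$ pairs $(K_i^+,K_i^-)$ of convex-valued technologies, define their *profit differential* $\varphi(\theta,p)\in\mathbb R^N$ by
$$\varphi_i(\theta,p):=\pi_{K_i^+}(\theta,p)-\pi_{K_i^-}(\theta,p).$$
For integers $a,j\ge0$ put
$$M_{aj}:=\mathcal N(2^{-a})\,2^{j\nu},\qquad \sigma_{aj}^2:=\min\{2^{-a},2^{-j}\}\cdot\min\{2^{-a},4^{-j}\}.$$
The next result resolves shocks and prices at separate scales, in the spirit of hyperbolic cross approximation [7]. Its price cells come from Dudley's device of covering the boundary of a parallel body [6].

PROPOSITION 3.1 (Two-scale decomposition). *For any such pairs there are subspaces $L_{aj}\subseteq\mathbb R^N$, with $\dim L_{aj}\lesssim M_{aj}$, such that for every $\theta$ and every unit vector $p$,*
$$\varphi(\theta,p)=\sum_{a,j\ge0}u_{aj},\qquad u_{aj}\in L_{aj},\qquad |u_{aj}|\lesssim\sqrt N\,\sigma_{aj}.$$
*If $\Theta$ is finite, the terms vanish once $a$ exceeds a bound depending only on $\Theta$.*

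*Proof.* **Shocks.** Let $\Theta_a$ be a maximal set with mutual distances exceeding $2^{-a}$. For $a\ge1$, give each of its points a parent in $\Theta_{a-1}$ within distance $2^{1-a}$. By a diagonal argument, every $\theta$ is the limit of a chain $\theta_a\in\Theta_a$ in which each term is the parent of the next. Hence
$$\varphi(\theta,\cdot)=\varphi(\theta_0,\cdot)+\sum_{a\ge1}\big[\varphi(\theta_a,\cdot)-\varphi(\theta_{a-1},\cdot)\big].$$
The term of index $a$ is one of at most $\mathcal N(2^{-a})$ functions $\psi$. For finite $\Theta$ it vanishes when $a$ is large. Each $\psi$ has the form $\psi_i=\pi_{F_i}-\pi_{F_i'}$ with compact convex $F_i,F_i'\subseteq2B$, and
$$|\psi_i(p)|\le4\cdot2^{-a}\quad\text{for }|p|=1.\tag{4}$$

**Prices.** Fix one such $\psi$. For unit $p$, choose maximizers $x_i(p)\in F_i$ and $x_i'(p)\in F_i'$ of $\langle p,\cdot\rangle$. Put
$$X_i:=x_i+x_i',\qquad T(p):=p+\frac1N\sum_iX_i(p).$$
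Then $T(p)$ lies on the boundary of the convex body $B+N^{-1}\sum_i(F_i+F_i')\subseteq5B$. That boundary is the image of the sphere of radius 5 under the nearest-point map, which is 1-Lipschitz. It therefore meets $\lesssim2^{j\nu}$ half-open dyadic cubes of side $2^{-j}$. Call their nonempty preimages under $T$ the *cells* of level $j$.

For $p,p'$ in one cell, let $b_i(p,p'):=\langle p-p',X_i(p)-X_i(p')\rangle\ge0$. We have
$$|p-p'|^2+\frac1N\sum_ib_i=\langle p-p',T(p)-T(p')\rangle\le\sqrt\ell\,2^{-j}|p-p'|.$$
Thus $|p-p'|\le\sqrt\ell\,2^{-j}$, and
$$\max_ib_i\lesssim2^{-j},\qquad\sum_ib_i\lesssim N4^{-j}.\tag{5}$$
Optimality gives $0\le\pi_{F_i}(p')-\langle p',x_i(p)\rangle\le\langle p-p',x_i(p)-x_i(p')\rangle$, and likewise for $F_i'$. Therefore
$$|\psi_i(p')-\langle p',x_i(p)-x_i'(p)\rangle|\le b_i(p,p').\tag{6}$$

**Interpolation.** From each cell choose a basis $p_1,\dots,p_m$ of its linear span whose volume is at least half the supremum over such bases. By Cramer's rule, each $p$ in the cell equals $\sum_s\lambda_sp_s$ with $|\lambda_s|\le2$. Set $\psi^j(p):=\sum_s\lambda_s\psi(p_s)$. The error $v:=\psi^j(p)-\psi(p)$ has coordinates
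$$v_i=\sum_s\lambda_s\big[\psi_i(p_s)-\langle p_s,x_i(p)-x_i'(p)\rangle\big].$$
So $|v_i|\le2\sum_sb_i(p,p_s)$ by (6), while $|v_i|\lesssim2^{-a}$ by (4). With (5), this yields
$$|v|^2\le\|v\|_\infty\|v\|_1\lesssim N\sigma_{aj}^2.$$

Take $u_{a0}:=\psi^0(p)$ and $u_{aj}:=\psi^j(p)-\psi^{j-1}(p)$ for $j\ge1$. These obey the required bounds, since $\sigma_{a0}=2^{-a}$ and $\sigma_{a,j-1}\le3\sigma_{aj}$. The double series converges absolutely because $\sigma_{aj}\le2^{-\max(a,j)}$. Finally, let $L_{aj}$ be spanned by the vectors $\psi(p_s)$, for all $\psi$ of index $a$ and all basis points of levels $j$ and $j-1$. ■

DEFINITION. The *width* $w(N)$ is the least number with the following property. For any $N$ pairs, some subspace of $\mathbb R^N$ of dimension at most $N/4$ lies within distance $w(N)$ of all vectors $\varphi(\theta,p)$, $|p|=1$. Trivially $w(N)\le2\sqrt N$.

COROLLARY 3.1 (Widths).

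(a) *For every $\Theta$, $w(N)\lesssim(\log2N)^3\,\Phi(N)$.*

(b) *If $\Theta$ is $k$-regular and $2k\ne\nu$, then $w(N)\lesssim N^{1/2-1/\beta}$. If $2k=\nu$, this holds with the extra factor $(\log2N)^{1+1/\beta}$.*

*Proof.* (a) For all $a,j$ we have $\sigma_{aj}\sqrt{\min\{N,M_{aj}\}}\le\Phi(N)$. To see this, take $(\rho,\varepsilon)$ in (1) equal to $(2^{-j},2^{-j})$, $(2^{-a},2^{-j})$ or $(2^{-a},2^{-a/2})$ according as $a<j$, $j\le a\le2j$ or $a>2j$.

Let $J:=\lceil\log_22N\rceil$. Add up those $L_{aj}$ with $a,j<J$ and $M_{aj}\le\kappa N/J^2$. For a small constant $\kappa$, the sum has dimension at most $N/4$. Each omitted index with $a,j<J$ has $\sqrt N\sigma_{aj}\lesssim J\Phi(N)$. The indices with $\max(a,j)\ge J$ contribute $\lesssim\sqrt NJ2^{-J}\lesssim1\le\Phi(N)$ altogether.

(b) We may assume $N$ large. For $t\ge1$, add up those $L_{aj}$ with $2^{ak+j\nu-t}<\sigma_{aj}$. The resulting subspace has dimension $\lesssim2^tG$ and lies within distance $\lesssim\sqrt N\,G$ of every $\varphi(\theta,p)$, where
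$$G:=\sum_{a,j}2^{-\max\{s(a,j),\ t-ak-j\nu\}},\qquad s(a,j):=\tfrac12\max(a,j)+\tfrac12\max(a,2j).$$

In the nonnegative quadrant, the polygon $\{s\le1\}$ has vertices $(0,0)$, $(1,0)$, $(1,\frac12)$, $(\frac23,\frac23)$, $(0,\frac23)$. The maximum of $ak+j\nu$ on it is $\beta$. Hence $\max\{s,t-ak-j\nu\}$ has minimum $t/(1+\beta)$ on the quadrant.

Suppose $k>0$. The minimizers form a single point if $2k\neq\nu$, and a segment of length $\asymp t$ if $2k=\nu$. A convex polyhedral function exceeds its minimum by at least a constant times the distance to its minimizers. By homogeneity, the constant here is independent of $t$. Thus
$$G\lesssim2^{-t/(1+\beta)}\quad(2k\ne\nu),\qquad G\lesssim t\,2^{-t/(1+\beta)}\quad(2k=\nu).$$
If $k=0$, only boundedly many $a$ need be included. Each contributes at most $\sum_j\min\{2^{-3j/2},2^{j\nu-t}\}\lesssim2^{-t/(1+\beta)}$, so the first estimate holds again.

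Now choose $2^{t\beta/(1+\beta)}=\kappa N$ if $2k\ne\nu$, and $2^{t\beta/(1+\beta)}=\kappa N/\log N$ otherwise, with $\kappa$ small. ■

Put
$$V(N):=\max\Big(\sum_tw(N_t)^2\Big)^{1/2},\qquad W(n):=\sum_{s\ge0}2^{-s}V(2^sn).$$
The maximum runs over finite sequences of positive integers with $N_0\le N$ and $N_{t+1}\le N_t/2$. The next proof combines the walk of Lovett and Meka [13] with the halving argument of Lovász, Spencer and Vesztergombi [12]. We write $\mathbf E$ and $\mathbf P$ for auxiliary randomness, which is unrelated to $\Omega$.

PROPOSITION 3.2 (Random choice of plants). *Let each of $n$ players hold a list of $2^s$ convex-valued technologies, repetitions allowed. Let $\bar K$ be the sum over players of the Minkowski averages of their lists. One entry $K_i$ can be drawn from each list, with uniform marginals, so that for all $\theta$ and unit $p$,*
$$\mathbf E\Big|\sum_i\pi_{K_i}(\theta,p)-\pi_{\bar K}(\theta,p)\Big|^{q+1}\lesssim W(n)^{q+1}.$$

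*Proof.* We first show that any $N$ pairs admit random signs $\chi\in\{\pm1\}^N$ with $\mathbf E\chi=0$ and
$$\mathbf E|\langle\chi,\varphi(\theta,p)\rangle|^{q+1}\lesssim V(N)^{q+1}\quad\text{for all }\theta\text{ and }|p|=1.\tag{7}$$

Start a process $X$ at the centre of $[-1,1]^N$. Call a coordinate *active* until it reaches $\pm1$. Suppose phase $t$ begins with $N_t$ active coordinates. Choose a subspace $L$ for those pairs, as in the definition of $w(N_t)$. Let $X$ move as a standard Brownian motion in the space of vectors that are orthogonal to $L$ and supported on the currently active coordinates. End the phase when at most $N_t/2$ coordinates remain active.

During the phase that space has dimension above $N_t/4$. So $|X|^2$ has drift at least $N_t/4$, and it can increase by at most $N_t$. The conditional expected remaining duration is therefore always at most 4. Consequently, given the past, the duration $\tau_t$ exceeds $8m$ with probability at most $2^{-m}$ for $m=1,2,\dots$.

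The bounded martingale $X$ stops at a vertex $\chi$, and $\mathbf E\chi=0$. The quadratic variation of $\langle X,\varphi(\theta,p)\rangle$ is at most $\sum_tw(N_t)^2\tau_t$. With $r:=(q+1)/2\ge1$, Jensen's inequality gives
$$\mathbf E\Big(\sum_tw(N_t)^2\tau_t\Big)^r\le V(N)^{2r-2}\,\mathbf E\sum_tw(N_t)^2\tau_t^r\lesssim V(N)^{2r}.$$
The Burkholder–Davis–Gundy inequality now yields (7).

Next, split each list into pairs, obtaining $2^{s-1}n$ pairs in all. Keep from each pair the member indicated by $\chi$. Every entry survives with probability $1/2$, and $\pi_{\bar K}$ changes by $2^{-s}\langle\chi,\varphi\rangle$. Repeat until the lists are singletons. Apply (7) conditionally at each step, and add the changes by Minkowski's inequality. ■

Proposition 3.2 controls one price at a time, whereas distance to a convex set involves all prices. The next result bridges this with only a constant loss.

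PROPOSITION 3.3 (Testing at few prices). *Let $K\subset\mathbb R^\ell$ be compact and convex, $z\in K$ and $t>0$. There is a set $P$ of $\lesssim1$ unit vectors with the following property. Every nonempty compact convex $A$ with $|\pi_A-\pi_K|\le t$ on $P$ satisfies $\operatorname{dist}(z,A)\le20\ell t$.*

*Proof.* Translate so that $z=0$. Put $\eta:=1/(20\ell)$, $K':=K+(t/\eta)B$ and $A':=A+(t/\eta)B$. Consider the polar sets
$$Q:=\{\pi_{K'}\le1\},\qquad Q':=\{\pi_{A'}\le1\}.$$
By John's theorem there are a point $o$ and a Euclidean norm, with unit ball $U$, such that $o+U\subseteq Q\subseteq o+\ell U$. Since $0\in Q$, we have $Q\subseteq2\ell U$. Take an $\eta$-net of $\partial Q$ in this norm, of size $\lesssim1$. Let $P$ consist of its directions.

On unit vectors $\pi_{K'}\ge t/\eta$. The hypothesis therefore gives $|\pi_{A'}(p)-1|\le\eta$ at each net point $p$. Hence $(1-\eta)p\in Q'$ and $(1+2\eta)p\notin Q'$. As $(1+4\ell)\eta\le1/4$, each set $b+\frac14U$ with $b\in\partial Q$ meets both $Q'$ and its complement. In particular $Q\subseteq Q'+\frac14U$, and cancellation gives $o+\frac34U\subseteq Q'$.

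Suppose $0\notin A'$. Then $\pi_{A'}(u)<0$ for some $u$, so $Q'+\mathbb R_+u\subseteq Q'$. The ray $o+\mathbb R_+u$ meets $\partial Q$ at some $b$, and $b+\frac34U\subseteq Q'$. This is a contradiction. So $0\in A'$. ■

PROPOSITION 3.4 (Overestimating the gap). *Every $n$-player game has $\delta\lesssim1+W(n)$. If $\Omega$ has $M$ points, $n$ may be replaced by $\min\{n,\ell M+1\}$.*

*Proof.* By continuity in the weights, the infimum in (3) may be restricted to uniform lotteries on lists of $2^s$ plans, with $s$ arbitrary. Fix such lists and put $\bar z:=\sum_i\bar z_i$. Apply Proposition 3.2 to the convex hulls of the listed technologies. It selects plants $\alpha_i$ with $\mathbf Ef_i(\alpha_i)=\bar f_i$. Let
$$R(\omega):=\operatorname{dist}\Big(\bar z(\omega),\ \sum_i\operatorname{conv}A_{\alpha_i}(\theta(\omega))\Big).$$
Almost surely $\bar z(\omega)\in\bar K(\theta(\omega))$. For such $\omega$, Proposition 3.3, a union bound and Markov's inequality give
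$$\mathbf P\big(R(\omega)>20\ell t\big)\lesssim(W(n)/t)^{q+1}\quad\text{for all }t>0.$$
Thus $\mathbf ER(\omega)^q\lesssim W(n)^q$. By Fubini and Jensen, $\mathbf E\|R\|_q\lesssim W(n)$.

The Shapley–Folkman lemma [18] says that a point of a sum of convex hulls in $\mathbb R^m$ has a representation with at most $m$ summands outside the original sets. With $m=\ell$, it provides outputs $z_i(\omega)\in A_{\alpha_i}(\theta(\omega))$ such that $|\bar z-\sum_iz_i|\le R+2\ell$. They can be chosen measurably, by the measurable maximum theorem. Hence
$$C_I\le\sum_if_i(\alpha_i)+h\Big(\sum_ie_i-\bar z\Big)+\|R\|_q+2\ell.$$
Take $\mathbf E$ and use (3).

If $\Omega$ has $M$ points, first apply the Shapley–Folkman lemma to the cost–output pairs in $\mathbb R^{\ell M+1}$. All but $\ell M+1$ players may then be given pure plans, and only the others need rounding. ■

## 4. Games with large deficits

A large duality gap does not by itself empty the core. To force a deficit we use triples, as in Example 1.1 and in the opening example of [9]. Call a vector *odd* if all its entries lie in $\{\pm1,\pm3\}$.

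PROPOSITION 4.1 (Triples). *Take $N$ pairs of convex-valued technologies and a measurable map $(\theta,p):\Omega\to\Theta\times B$. For every $n\ge3N$ there is an $n$-player game on $\Omega$, with $h(z)=E|z|$, such that*
$$d\ge\frac14\min_{m\text{ odd}}E\Big|\sum_im_i\varphi_i(\theta,p)\Big|.$$

*Proof.* For each $i$ create three identical players. Each chooses between plants $K_i^+$ and $K_i^-$, at costs $\frac14E\varphi_i$ and $-\frac14E\varphi_i$. Each owes $\frac12(x_i^++x_i^-)$, where $x_i^\pm$ measurably maximizes $\langle p,\cdot\rangle$ over $K_i^\pm(\theta)$. All remaining players have technology $\{0\}$, no cost and no obligation.

Two members of a triple can choose opposite plants and meet their obligations at total cost 0. So stable charges sum to at most 0, and $d\ge C_I$.

Consider any plans of the grand coalition. Let $m_i$ be the number of plus plants less the number of minus plants in triple $i$. Then $m$ is odd. With $F:=\sum_im_i\varphi_i(\theta,p)$, the plants cost $\frac14EF$. The imbalance has inner product at least $-F/2$ with $p$, so its norm is at least $\frac12\max\{-F,0\}$. The total cost is therefore at least $\frac14E|F|$. ■

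We need every odd combination to be large in many states. A volume argument, related to the determinant bound of [12], achieves this.

PROPOSITION 4.2 (Odd combinations). *Let $v$ be a bounded random vector in $\mathbb R^N$ with $\mathbf E\,vv^{T}\succeq\sigma^2\mathrm{Id}$, $\sigma>0$. There are values $v_1,\dots,v_N$ of $v$ and numbers $t_i\in[0,1]$ such that, for every odd $m$, the vector $x=\sum_im_it_iv_i$ satisfies*
$$\frac1N\sum_s|x_s|^{1/2}\ge\big(\sigma\sqrt N/80\big)^{1/2}.$$

*Proof.* For independent copies of $v$, we have $\mathbf E\det(v_1,\dots,v_N)^2=N!\det(\mathbf E\,vv^T)$. So we can fix values with $|\det|\ge(\sigma\sqrt{N/e})^N$.

Draw $t$ uniformly from $[0,1]^N$. For each odd $m$, the vector $x$ is uniform on a parallelepiped of volume at least $|\det|$. Put $\tau:=\sigma\sqrt N/80$. The set $\{\sum_s|x_s|^{1/2}\le N\tau^{1/2}\}$ has volume at most
$$\int\exp\Big(N-\sum_s|x_s/\tau|^{1/2}\Big)dx=(4e\tau)^N.$$
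The probability that one of the $4^N$ odd vectors fails is thus at most $(16e^{3/2}/80)^N<1$. ■

The technologies below are built from oscillating ridge functions, of the kind used by Candès [4]. Prices are written $(1,u)$ with $u\in\mathbb R^\nu$.

PROPOSITION 4.3 (Ridge technologies). *There are $\Lambda\ge1$ and $\varepsilon_0\in(0,1)$, depending only on $\ell$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^2\le\rho\le\varepsilon$. Let $\Gamma:=[0,1]^\nu\cap\Lambda\varepsilon\mathbb Z^\nu$. Let $\mathcal B$ be a finite family of nonempty subsets of $\Theta$ at mutual distances at least $\rho$, and let $\mathcal S\subseteq\mathcal B\times\Gamma$ have $N\ge1$ elements. Then there are $N$ pairs of convex-valued technologies such that:*

(i) *as a function of $\theta$, each $\varphi_i$ is constant on every member of $\mathcal B$;*

(ii) *for each $\theta$, the function $u\mapsto\varphi_i(\theta,(1,u))$ is the Fourier transform of a measure of total variation $\lesssim1$ carried by $\{1/\varepsilon\le|\zeta|\le4/\varepsilon\}$;*

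(iii) *for every odd $m$,*
$$\frac1N\sum_{(O,u)\in\mathcal S}\Big|\sum_im_i\varphi_i(O,(1,u))\Big|^{1/2}\gtrsim\big(\varepsilon\sqrt{\rho N}\big)^{1/2}.$$

*Proof.* **A random pair.** Fix a nonzero, real, even Schwartz function $\psi$ on $\mathbb R$ with $\hat\psi$ supported in $\{1\le|t|\le2\}$. Put $R:=2\sqrt\nu+1$ and $T:=\lfloor\varepsilon/\rho\rfloor$, so that $1\le T\le1/\varepsilon$. Draw independently:

- a vector $\xi\in\mathbb R^\nu$ with a fixed smooth density supported in $\{1\le|\xi|\le2\}$;
- a number $b$, uniform on $[-R,-R+2R/T]$;
- fair signs $\eta_0,\dots,\eta_{T-1}$, and one fair sign for each member of $\mathcal B$.

Extend the last signs to a $(2/\rho)$-Lipschitz function $s:\Theta\to[-1,1]$. Define
$$g(r):=\rho\sum_{t=0}^{T-1}\eta_t\,\psi\Big(\frac{r-b-2Rt/T}{\varepsilon}\Big).$$
The centres of the summands are at least $\varepsilon$ apart, so $\|g\|_\infty\lesssim\rho$. Also $\int(1+|r|)|g''(r)|\,dr\lesssim\rho T/\varepsilon\le1$.

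For a small constant $\kappa>0$, let $Z^\pm\subseteq B$ be the compact convex sets with support functions
$$\pi_{Z^\pm}(p)=\frac\kappa2\int|\langle p,(-r,\xi)\rangle|\,\max\{\pm g''(r),0\}\,dr.$$
Since $g=\frac12|\cdot|*g''$, for $p=(p_0,p')$ with $p_0\ne0$ we get
$$\pi_{Z^+}(p)-\pi_{Z^-}(p)=\kappa|p_0|\,g(\langle\xi,p'\rangle/p_0).$$
So $Z^+$ and $Z^-$ are at Hausdorff distance $\lesssim\kappa\rho$. For small $\kappa$ it follows that
$$K^\pm(\theta):=\frac{1\pm s(\theta)}2Z^++\frac{1\mp s(\theta)}2Z^-$$
are technologies. Their profit differential at $(1,u)$ is $\kappa s(\theta)g(\langle\xi,u\rangle)$. It satisfies (i). It also satisfies (ii), because $\|\hat g\|_1\lesssim\rho T\le1$.

**Covariance.** Let $u,u'\in\Gamma$. The signs $\eta_t$ cancel cross terms, and the ranges of the centres tile $[-R,R]$. Moreover $|\langle\xi,u\rangle|\le R-1$, and $\psi$ decays rapidly. Hence
$$\mathbf E\,g(\langle\xi,u\rangle)g(\langle\xi,u'\rangle)=\frac{\rho^2T\varepsilon}{2R}\Big[H\Big(\frac{u-u'}\varepsilon\Big)+O(\varepsilon^{\nu+1})\Big],$$
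where
$$H(x):=\mathbf E\int\psi(r+\langle\xi,x\rangle)\psi(r)\,dr=\frac1{2\pi}\int|\hat\psi(t)|^2\,\mathbf Ee^{\mathrm it\langle\xi,x\rangle}\,dt.$$
Here $H(0)>0$. Smoothness of the density of $\xi$ gives $|H(x)|\lesssim|x|^{-\nu-1}$.

In each row of the bracketed matrix, the absolute values of the off-diagonal entries and of the errors therefore sum to $\lesssim\Lambda^{-\nu-1}+\varepsilon$. Choose $\Lambda$ and $\varepsilon_0$ so that this sum is below $H(0)/2$. Since $\rho^2T\varepsilon\ge\rho\varepsilon^2/2$, the covariance matrix on $\Gamma$ has least eigenvalue $\gtrsim\rho\varepsilon^2$.

Values of the profit differential on different members of $\mathcal B$ are uncorrelated. So the same eigenvalue bound holds for its vector of values on $\mathcal S$. Apply Proposition 4.2 to that vector, and multiply the $i$-th selected pair by $t_i$. This preserves (i) and (ii) and gives (iii). ■

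When $\beta=2$, each scale $\varepsilon$ yields only a constant deficit. The next result shows that different scales cannot cancel one another.

PROPOSITION 4.4 (Accumulation over scales). *If $\Theta$ is $k$-regular and $\beta=2$, then $d_n\gtrsim\sqrt{\log n}$ for all large $n$.*

*Proof.* Let $\varepsilon_j:=32^{-j}$. Fix a smooth radial function $\lambda$ on $\mathbb R^\nu$, equal to 1 on $\{\frac12\le|\zeta|\le5\}$ and supported in $\{\frac14\le|\zeta|\le8\}$. Let $P_j$ be the Fourier multiplier with symbol $\lambda(\varepsilon_j\zeta)$. We use two classical facts about Schwartz functions $G$.

First, if $\hat G$ is supported in $\{|\zeta|\le8/\varepsilon\}$, the Plancherel–Pólya inequality [20, §1.3.3] gives
$$\varepsilon^\nu\sum_{u\in\Lambda\varepsilon\mathbb Z^\nu}|G(u)|^{1/2}\lesssim\int|G|^{1/2}.\tag{8}$$
Second, by the weak-type Littlewood–Paley inequality [10, §6.1], the set where $(\sum_j|P_jG|^2)^{1/2}>t$ has measure $\lesssim\|G\|_1/t$. Integrating this over the cube $U:=[-1,2]^\nu$ gives
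$$\int_U\Big(\sum_j|P_jG|^2\Big)^{1/4}\lesssim\|G\|_1^{1/2}.\tag{9}$$

**The game.** Since $\beta=2$, either $k+\nu=3$ or $2k+\nu=4$. Put $\rho_j:=\varepsilon_j$ in the first case, and $\rho_j:=\varepsilon_j^2$ otherwise. Let $\mathcal B_j$ consist of the closed $\rho_j$-balls around a maximal $3\rho_j$-separated set. Apply Proposition 4.3 at scale $(\varepsilon_j,\rho_j)$ with $\mathcal S=\mathcal B_j\times\Gamma_j$. This yields $N_j\asymp\rho_j^{-k}\varepsilon_j^{-\nu}$ pairs, and
$$\varepsilon_j\sqrt{\rho_jN_j}\asymp1,\qquad N_j\lesssim\varepsilon_j^{-4}.$$
Use all scales $j_0<j\le j_0+J$, where $j_0$ is a large constant. We can take $J\asymp\log n$ with $3\sum_jN_j\le n$.

Let $\theta$ have law $\mu$, let $u$ be independent and uniform on $U$, and put $p:=(1,u)/(2\sqrt\ell)$. Write an odd combination of all the profit differentials, evaluated at $(\theta,(1,u))$, as $F=\sum_jF_j$, grouped by scale. By Proposition 4.1 it suffices to show $E|F|\gtrsim\sqrt J$.

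**Separating the scales.** Take a smooth cutoff $0\le\chi\le1$, supported in $U$ and equal to 1 on $[0,1]^\nu$. For fixed $\theta$ put $G_j:=P_j(\chi F)$. Then
$$G_j-\chi F_j=\sum_{i\ne j}P_j(\chi F_i)-(1-P_j)(\chi F_j).$$
In each term, including the last with $i=j$, the symbol vanishes within distance $\gtrsim1/\min\{\varepsilon_i,\varepsilon_j\}$ of the spectrum of $F_i$. By (ii), the spectral measure of $F_i$ has mass $\lesssim\varepsilon_i^{-4}$. Since $\hat\chi$ is a Schwartz function, the Fourier transform of $G_j-\chi F_j$ and its derivatives up to order $4\nu$ have $L^1$ norms
$$\lesssim\sum_i\varepsilon_i^{-4}\min\{\varepsilon_i,\varepsilon_j\}^6\lesssim\varepsilon_j^2.$$
Consequently $|G_j-\chi F_j|\lesssim\varepsilon_j^2(1+|u|)^{-4\nu}$. Combining this with (8) for $G_j$, we obtain
$$\varepsilon_j^\nu\sum_{u\in\Gamma_j}|F_j(\theta,u)|^{1/2}\lesssim\int_U|G_j|^{1/2}du+\varepsilon_j.$$

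Integrate over $\theta$. Each ball in $\mathcal B_j$ has mass $\gtrsim\rho_j^k$, so by (i) and (iii) the left side becomes $\gtrsim1$. For large $j_0$, therefore, $E|G_j|^{1/2}\gtrsim1$ at each of the $J$ scales. Hölder's inequality, (9) and Jensen's inequality now give
$$J\lesssim E\sum_j|G_j|^{1/2}\le J^{3/4}E\Big(\sum_j|G_j|^2\Big)^{1/4}\lesssim J^{3/4}(E|F|)^{1/2}.$$
Hence $E|F|\gtrsim\sqrt J$. ■

## 5. The order of the deficit and the gap

The results below concern the games of Section 2, with $\ell\ge2$, $1\le q<\infty$ and $n\ge3$. By Proposition 2.1, each upper bound is achieved by the charges (2) at any optimal shadow price. Each lower bound holds already for $h(z)=E|z|$, with at most two plants per player and convex production sets.

THEOREM 5.1 (Arbitrary shocks). *For every compact metric space $\Theta$ of diameter at most 1,*
$$\Phi(n)\lesssim d_n\le\delta_n\lesssim(\log n)^{7/2}\,\Phi(n),$$
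*with constants depending only on $\ell$ and $q$.*

*Proof.* The function $\Phi$ is nondecreasing, is at least 1, and satisfies $\Phi(2^sn)\le2^{s/2}\Phi(n)$. Corollary 3.1(a) gives $V(N)\lesssim(\log2N)^{7/2}\Phi(N)$, and hence the same bound for $W$. Proposition 3.4 yields the upper estimate.

For the lower estimate, fix $(\varepsilon,\rho)$ as in (1). We may assume $\varepsilon\le\varepsilon_0$; otherwise passing to $(\varepsilon_0,\varepsilon_0^2)$ loses only a constant factor. Let $\mathcal B$ consist of $\mathcal N(\rho)$ singletons at mutual distances exceeding $\rho$. Choose $\mathcal S\subseteq\mathcal B\times\Gamma$ of size
$$N=\min\{\lfloor n/3\rfloor,\ \mathcal N(\rho)|\Gamma|\}\gtrsim\min\{n,\ \mathcal N(\rho)\varepsilon^{-\nu}\}.$$
Let $\Omega:=\mathcal S$, with equally likely states, and put $p:=(1,u)/\sqrt\ell$. Propositions 4.1 and 4.3, with Jensen's inequality, give a game with $d\gtrsim\varepsilon\sqrt{\rho N}$. ■

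THEOREM 5.2 (Shocks of dimension $k$). *Let $\Theta$ be $k$-regular, let $\beta=\max\{\frac23(k+\ell-1),\,k+\frac12(\ell-1)\}$, and put*
$$r(n):=\begin{cases}1&\text{if }\beta<2,\\ \sqrt{\log n}&\text{if }\beta=2,\\ n^{1/2-1/\beta}&\text{if }\beta>2.\end{cases}$$
*Unless $2k=\ell-1\ge2$,*
$$d_n\asymp\delta_n\asymp r(n).$$
*In that exceptional case, $r(n)\lesssim d_n\le\delta_n\lesssim(\log n)^{3/2}r(n)$. In all cases the following are equivalent:*

- *$\sup_nd_n<\infty$;*
- *$\sup_n\delta_n<\infty$;*
- *either $\ell=2$ and $k<3/2$, or $\ell=3$ and $k<1$.*

*Proof.* In (1), the choices $\rho=\varepsilon=n^{-1/(k+\nu)}$ and $\rho=\varepsilon^2=n^{-2/(2k+\nu)}$ show that $\Phi(n)\gtrsim n^{1/2-1/\beta}$. Also $\Phi\ge1$. So the lower bounds follow from Theorem 5.1 and Proposition 4.4.

For the upper bounds, suppose first that $2k\ne\nu$. By Corollary 3.1(b),
$$V(N)^2\lesssim\max\sum_tN_t^{1-2/\beta},$$
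where $N_0\le N$ and $N_{t+1}\le N_t/2$. For $N\ge3$ this is $\lesssim r(N)^2$. Since $r(2^sn)\lesssim2^{s/2}r(n)$, we get $W(n)\lesssim r(n)$. Now apply Proposition 3.4.

If $2k=\nu$, then $\beta=\nu$, and the terms acquire the factor $(\log2N_t)^{2+2/\beta}$. For $\nu=1$ their sum is still bounded. For $\nu\ge2$, the bounds on $V$ and $W$ grow by at most the power $3/2$ of a logarithm.

Finally, the third listed condition says exactly that $\beta<2$. ■

With $M$ states, the Shapley–Folkman estimate grows linearly in $M$. The correct growth is slower.

COROLLARY 5.1 (Finitely many states). *Let $\Theta$ be $k$-regular, with $\beta>2$ and $2k\ne\ell-1$. Over games with $n$ players and at most $M$ states, the suprema of $d$ and $\delta$ both have order $\min\{n,M\}^{1/2-1/\beta}$.*

*Proof.* The upper bound follows from the last assertion of Proposition 3.4. For the lower bound, use the game in the proof of Theorem 5.1 with $\min\{n,3M\}$ players. It has at most $M$ states. Add idle players as in Proposition 4.1. ■

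## 6. Conclusion

In the two-stage games considered here, the worst deficit is governed by the number of physical goods and the metric size of the technological shocks, however many states there are. For regular shock spaces, the bounded subsidy of the deterministic theory survives exactly when $\beta<2$. In the worst case, shadow prices leave a deficit within a power of $\log n$ of the least that any stable scheme can guarantee. They are within a constant factor wherever Theorem 5.2 is exact.

The exact logarithmic factor for $2k=\ell-1\ge2$ remains open. The proofs do not cover penalties that are Lipschitz only in $L^\infty$. When one of the goods is valued only by its expectation, the upper bounds still apply, but we do not claim that they are sharp for that subclass.
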